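# On the Cost of Exact Dominance in Double Shrinkage Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $p\ge3$ independent normal means with unknown and unequal variances, each variance being estimated with a fixed number $m\ge1$ of degrees of freedom. We show that every estimator of the means can be replaced, at almost no cost, by one that dominates the sample mean over the entire parameter space. The cost in risk is at most $C\exp(-c\sqrt p/\max_i\sigma_i^2)$ on any prescribed set where the averages of $\theta_i^2$ and $\sigma_i^8$ are bounded above and the average of $\sigma_i^2$ is bounded below. The original estimator need only be measurable. For $m\ge3$ the same holds for the variances, with the best multiple of the sample variance as the benchmark, and there the exponent $\sqrt p$ is optimal. For the means with a known common variance, the cost is exponentially small in $p$ when $\|\theta\|^2=O(p)$, which is also optimal. The results are existence theorems and do not provide an algorithm.

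KEY WORDS: Double shrinkage; Heteroscedasticity; Minimax estimation; Restricted Bayes problem; Stein effect.

## 1 Introduction

Let $X_1,\dots,X_p$ be independent normal variables with means $\theta_i$ and variances $\sigma_i^2$, where $p$ is large. Shrinkage estimation of $\theta=(\theta_1,\dots,\theta_p)$ has been justified in two ways. The first, due to Stein (1956) and James and Stein (1961), is dominance: the estimator has smaller risk than $X$ whatever the parameters are. The second is the empirical Bayes argument: the estimator nearly attains the risk of an oracle that exploits the structure of the parameters. With unequal variances the two are often seen as being in conflict. The James–Stein estimator need not be minimax (Brown, 1975), and the classical minimax rules shrink the noisiest coordinates least (Berger, 1976; Casella, 1980). This has motivated weaker criteria such as ensemble minimaxity; see Maruyama, Brown and George (2022).

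Much recent work follows the second route. Xie, Kou and Brown (2012) tuned heteroscedastic shrinkage rules by Stein's unbiased risk estimate (SURE). Jing, Li, Pan and Zhou (2016) asked whether Stein's idea extends to unknown variances. They proposed SURE estimators that shrink both means and variances, and studied their asymptotic optimality within a linear class. Ho (2025) obtained regret bounds against the nonparametric Bayes oracle in the same model. These results do not assert dominance. Dominating estimators for unknown unequal variances go back to Berger and Bock (1976), but they have a special form. It is therefore natural to ask how much of the performance of a given estimator must be given up to make it dominate $X$.

We show that almost nothing has to be given up, whatever the estimator. The results have three parts.

(i) For $p\ge3$ and any fixed number $m$ of degrees of freedom, every estimator of the means has a replacement that dominates $X$ everywhere. On a prescribed moment class, in which the average variance is bounded below, the risk increases by less than any power of $1/p$. The same is true for the variances if $m\ge3$.

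(ii) With a known common variance, the increase is $e^{-cp}$ up to a constant when $\|\theta\|^2=O(p)$, and no class has to be prescribed.

(iii) The exponents are optimal for the variances and for the means with known variance. Some restriction on the size of $\theta$ is unavoidable.

The question is a form of the restricted Bayes problem of Hodges and Lehmann (1952), recently revisited by Koenker and Gu (2026). The closest work we know of is Berger (1982), who found that a minimax rule can keep nearly all of the Bayes gain under a normal prior in moderate or high dimension. Tan (2015) obtained a related result for normal priors with known unequal variances, and George (1986) constructed minimax rules that shrink toward several targets. These results concern particular priors or rules, and known variances. Ours cover all estimators, including the Bayes rules of priors with arbitrary dependence among the $2p$ parameters.

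Section 2 states the results for unknown variances. Section 3 treats a known variance, and Section 4 gives the lower bounds. The proofs are collected in Section 5.

## 2 Dominating estimation of means and variances

We observe $Y=(X,S)$, whose $2p$ components are independent, with
$$
X_i\sim N(\theta_i,\sigma_i^2),\qquad S_i\sim\sigma_i^2\chi_m^2,\qquad i=1,\dots,p. \tag{1}
$$
The integer $m\ge1$ is fixed, and $\eta=(\theta,\sigma^2)$ ranges over $\Omega_p=\mathbb R^p\times(0,\infty)^p$. An estimator is any measurable function of $Y$. As in Jing et al. (2016), the risks are
$$
R_1(\eta,\hat\theta)=\frac1p\sum_{i=1}^pE_\eta(\hat\theta_i-\theta_i)^2,\qquad
R_2(\eta,\hat v)=\frac1p\sum_{i=1}^pE_\eta(\hat v_i-\sigma_i^2)^2 .
$$
The benchmarks are $X$ and $S/(m+2)$. The latter is the best multiple of $S$, so it already dominates $S/m$.

Dominance will be required on all of $\Omega_p$. Its cost will be measured on the set $\Theta_p(A)$, $A\ge1$, defined by the following conditions.

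- **(A1)** $p^{-1}\sum_i\sigma_i^8\le A$,
- **(A2)** $p^{-1}\sum_i\theta_i^2\le A$,
- **(A3)** $p^{-1}\sum_i\sigma_i^2\ge1/A$.

Individual variances may be arbitrarily small, and the means may be related to the variances in any way. Write $\sigma_*^2=\max_i\sigma_i^2$. Our main result concerns the means.

**Theorem 1.** *Let $m\ge1$ and $A\ge1$. There are constants $C,c>0$, depending only on $(m,A)$, with the following property. For every $p\ge3$ and every estimator $\hat\theta$, there is an estimator $\hat\theta^*$ such that*
$$
R_1(\eta,\hat\theta^*)<R_1(\eta,X)\qquad\text{for all }\eta\in\Omega_p \tag{2}
$$
*and*
$$
R_1(\eta,\hat\theta^*)\le R_1(\eta,\hat\theta)+C\exp(-c\sqrt p/\sigma_*^2)\qquad\text{for all }\eta\in\Theta_p(A). \tag{3}
$$

The variances can be treated in the same way.

**Theorem 2.** *Let $m\ge3$ and $A\ge1$. There are constants $C,c>0$, depending only on $(m,A)$, with the following property. For every $p\ge3$ and every estimator $\hat v$, there is an estimator $\hat v^*$ such that*
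$$
R_2(\eta,\hat v^*)<R_2(\eta,S/(m+2))\qquad\text{for all }\eta\in\Omega_p
$$
*and*
$$
R_2(\eta,\hat v^*)\le R_2(\eta,\hat v)+C\exp(-c\sqrt p/\sigma_*^2)\qquad\text{for all }\eta\in\Theta_p(A).
$$

**Remark.** By (A1), the remainder is at most $C\exp\{-c(p/A)^{1/4}\}$. If the variances are bounded, it is at most $Ce^{-c'\sqrt p}$. The condition $p\ge3$ is necessary for (2), because $X$ is admissible for $p\le2$ when the variances are known and equal (Stein, 1956). The new estimators depend on $A$. They are obtained from an infinite-dimensional convex feasibility problem, and we make no claim about computing them.

In the limit, neither $A$ nor condition (A3) is needed.

**Corollary 1.** *Let $m\ge1$. For every sequence of estimators $\hat\theta$, indexed by $p\ge3$, there is a sequence $\hat\theta^*$ that satisfies (2) for each $p$ and*
$$
\limsup_{p\to\infty}\,[R_1(\eta,\hat\theta^*)-R_1(\eta,\hat\theta)]\le0
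$$
*along every parameter sequence for which $p^{-1}\sum_i(\theta_i^2+\sigma_i^8)$ is bounded. For $m\ge3$ the corresponding statement holds for the variances.*

The boundedness assumption follows from conditions (C1) and (C3) of Jing et al. (2016). Hence any first-order risk guarantee for the means that is attainable under their conditions is also attainable together with finite-sample dominance. For $m\ge3$ this applies to their joint loss, with dominance in each of its two parts.

The proof has the following outline. By duality, it is enough to combine a prior $\pi$ on $\Theta_p(A)$ with a finite measure $\nu$ that represents the dominance constraints. A simple estimator gains a multiple of $p$ in total risk per unit mass of $\nu$. The two measures compete only where their marginal densities overlap. An entropy identity shows that they have nearly the same posterior means there, unless their density ratio exceeds $e^{c\sqrt p}$. The gain therefore pays for the conflict, up to the stated remainder.

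## 3 Dominating estimation with a known variance

When the variance is known and common, the Bayes risk is a Dirichlet integral. This gives a sharper bound, valid for all $\theta$ at once.

**Theorem 3.** *Let $X\sim N(\theta,I_p)$ with $p\ge3$, and put $\kappa=1+\|\theta\|^2/p$. For every estimator $\hat\theta$ there is an estimator $\hat\theta^*$ such that, for all $\theta\in\mathbb R^p$,*
$$
R_1(\theta,\hat\theta^*)<1\qquad\text{and}\qquad
R_1(\theta,\hat\theta^*)\le R_1(\theta,\hat\theta)+\frac{C\kappa}{p}\exp(-cp/\kappa^2).
$$
*The constants $C,c>0$ are absolute.*

Thus, on balls of radius $O(\sqrt p)$, the minimax estimators form an essentially complete class up to an exponentially small error.

## 4 Lower bounds for the cost of dominance

Let $\eta_0$ be the point with all $\theta_i=0$ and all $\sigma_i^2=1$. It lies in every $\Theta_p(A)$, and a constant estimator has risk zero there. A lower bound for the risk of dominating estimators at $\eta_0$ is therefore a lower bound for the cost.

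**Theorem 4.** *Let $m\ge1$. Suppose that $R_1(\eta,\hat\theta^*)\le1$ whenever all $\sigma_i^2=1$, and that $R_2(\eta,\hat v^*)\le R_2(\eta,S/(m+2))$ on $\Omega_p$. Then:*

*(a) $R_1(\eta_0,\hat\theta^*)\ge e^{-16p}$.*

*(b) For $p\ge25$, $R_2(\eta_0,\hat v^*)\ge(16p)^{-1}e^{-32(m+1)\sqrt p}$.*

*(c) For unit variances and every $L>0$, the supremum of $R_1(\eta,\hat\theta^*)$ over $\theta\in(L\mathbb Z)^p$ equals $1$.*

Parts (a) and (b) show that the exponents $p$ in Theorem 3 and $\sqrt p$ in Theorem 2 cannot be improved. Rounding $X$ to $(L\mathbb Z)^p$ has arbitrarily small risk on that lattice when $L$ is large. So, by (c), the cost cannot be small uniformly over all $\theta$.

For the means with unknown bounded variances, our bounds place the optimal cost between $e^{-16p}$ and $Ce^{-c\sqrt p}$. We have not determined its exponent, nor whether Theorem 2 holds for $m\le2$.

## 5 Proofs

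Theorems 1 and 2 are proved together. In the *mean case*, $\xi=\theta$ and $T=X$. In the *variance case*, $\xi=(\sigma_1^2,\dots,\sigma_p^2)$, $T=S/(m+2)$ and $m\ge3$. Put
$$
\mathcal R(\eta,d)=E_\eta\|d-\xi\|^2,\qquad Z_i=(X_i-\theta_i)/\sigma_i,\qquad U_i=S_i/\sigma_i^2 .
$$
Until the end of that proof, $C$ and $c$ are positive constants that may change from line to line. They depend only on $(m,A)$ and on auxiliary constants already fixed. Write $\omega=\omega(\eta)=\exp(-c\sqrt p/\sigma_*^2)$. On $\Theta_p(A)$,
$$
1/A\le\sigma_*^2\le(Ap)^{1/4},\qquad \sum_i\sigma_i^2\le Ap,\qquad\sum_i\sigma_i^4\le Ap .
$$
Hence $e^{-c\sqrt p}$, $\omega^{1/2}$ and $p^k\omega$ for fixed $k$ are all at most $C\omega$ there, after $c$ is decreased.

We use three standard facts.

- For smooth $h$ with $h$, $s\,\partial_sh$ and $s\,\partial_xh$ bounded, the normal and chi-squared identities (Stein, 1981; Efron and Morris, 1976) give, for $g=mh+2s_i\partial_{s_i}h$,
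$$
\sigma_i^2E(g\mid X)=E(S_ih\mid X),\qquad E[(X_i-\theta_i)g]=E[S_i\partial_{x_i}h]. \tag{4}
$$
- An $L$-Lipschitz function $F$ of a standard normal vector satisfies $P(F>EF+t)\le e^{-t^2/2L^2}$.
- Let $q_1,\dots,q_p\ge0$, and let $\bar e_k$ be the average of $\prod_{i\in I}q_i$ over sets $I$ of size $k$. Then $\bar e_k^{1/k}$ is nonincreasing in $k$ (Maclaurin's inequality).

The first lemma is a version of the minimax theorem; compare Fan (1953).

**Lemma 1.** *Let $\mathcal D$ be a closed convex subset of $L^2(P_{\eta_0};\mathbb R^p)$. Let $(\eta_j,c_j)$, with $c_j<\infty$, be any family that includes a pair $(\eta_0,c_0)$. Suppose that for every finite subfamily containing this pair, and all weights $\lambda_j>0$, some $d\in\mathcal D$ satisfies $\sum_j\lambda_j\mathcal R(\eta_j,d)\le\sum_j\lambda_jc_j$. Then some $d\in\mathcal D$ satisfies $\mathcal R(\eta_j,d)\le c_j$ for all $j$.*

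*Proof.* The measures $P_\eta$ are equivalent. By Fatou's lemma, each convex function $\mathcal R(\eta,\cdot)$ is lower semicontinuous, and hence weakly lower semicontinuous. The sublevel sets of $\mathcal R(\eta_0,\cdot)$ in $\mathcal D$ are weakly compact, so it suffices to treat a finite subfamily containing $(\eta_0,c_0)$.

Let $\mathcal K$ be the set of vectors $(t_j)$ such that some $d\in\mathcal D$ has $\mathcal R(\eta_j,d)\le t_j$ for all $j$. This is a nonempty convex subset of the nonnegative orthant, stable under increasing coordinates, and closed by weak compactness. If $(c_j)\notin\mathcal K$, separation gives $\lambda_j\ge0$ with $\sum\lambda_jc_j<\inf_{\mathcal K}\sum\lambda_jt_j$. This remains true when all $\lambda_j$ are slightly increased, contrary to the hypothesis. $\square$

**Lemma 2.** *Let $\eta\in\Theta_p(A)$, and let $W_i$ be functions of $(\theta_i,\sigma_i^2,X_i,S_i)$ satisfying*
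$$
|W_i|\le B(1+\sigma_i^4)(1+Z_i^2+U_i)^2 \tag{5}
$$
*for a constant $B$. Put $W=\sum_i(W_i-EW_i)$. For each $\varepsilon>0$,*
$$
P(W>\varepsilon p)+E(W-\varepsilon p)_+^2\le C\omega,
$$
*with constants depending only on $(m,A,B,\varepsilon)$.*

*Proof.* Let $\rho_i=(1+\sigma_i^4)^{1/4}(1+Z_i^2+U_i)^{1/2}$ and $F=\{\sum_i(\rho_i-H)_+^4\}^{1/4}$. By (A1),
$$
\sum_i|W_i|1\{\rho_i>2H\}\le16BF^4,\qquad EF^4\le H^{-4}\sum_iE\rho_i^8\le Cp/H^4 .
$$
Choose $H$ so that $16B\,EF^4\le\varepsilon p/8$. As a function of the $p(m+1)$ underlying standard normal variables, $F$ is $C\sigma_*$-Lipschitz. Thus $P(16BF^4>\varepsilon p/4)\le\omega$.

The variables $W_i1\{\rho_i\le2H\}$ are bounded. By Hoeffding's inequality, their centered sum exceeds $\varepsilon p/2$ with probability at most $e^{-cp}$. This bounds $P(W>\varepsilon p)$. The other term follows by the Cauchy–Schwarz inequality, since $EW^4$ grows at most polynomially in $p$. $\square$

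We next construct a reference estimator that dominates $T$. Its three-dimensional building blocks are variants of the estimators of Berger and Bock (1976) and Berger (1980). Averaging over triples keeps a few extreme coordinates from destroying the gain.

Put $r_i=-X_i/S_i$ in the mean case and $r_i=1/S_i$ in the variance case. For a set $I$ of three indices, put $Q_I=1+\sum_{i\in I}r_i^2$.

**Lemma 3.** *For $p\ge3$ there is an estimator $b$ with $|b_i-T_i|\le1$ such that, for all $\eta\in\Omega_p$,*
$$
\gamma(\eta):=\mathcal R(\eta,T)-\mathcal R(\eta,b)\ge\frac{p}{3(m+2)^4}\binom p3^{-1}\sum_IE_\eta Q_I^{-1}>0 .
$$

*Proof.* Fix $I$, and write $Q=Q_I$ and $a=(m+2)^{-3}$. For $i\in I$ let
$$
h_i=\frac{ar_i}{Q},\qquad g_i=mh_i+2s_i\partial_{s_i}h_i=\frac{ar_i}{Q}\Big(m-2+\frac{4r_i^2}{Q}\Big).
$$
Then $\sum_{i\in I}g_i^2\le(m+2)^{-4}Q^{-1}$. In the mean case, (4) gives
$$
\sum_{i\in I}E[(T_i-\xi_i)g_i]=-aE\Big[\frac3Q-\frac{2(Q-1)}{Q^2}\Big]\le-aEQ^{-1}.
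$$
In the variance case, it gives
$$
\sum_{i\in I}E[(T_i-\xi_i)g_i]=\frac2{m+2}\sum_{i\in I}E[S_i(S_i\partial_{s_i}h_i-h_i)]
=-\frac{4a}{m+2}E\Big[\frac3Q-\frac{Q-1}{Q^2}\Big].
$$
Both quantities are at most $-(m+2)^{-4}EQ^{-1}$. So adding $g_i$ to $T_i$ for $i\in I$ lowers the total risk on $I$ by at least $(m+2)^{-4}EQ^{-1}$.

Let $b_i$ be the average of $T_i+g_i$ over the $\binom{p-1}2$ triples containing $i$. Jensen's inequality in each coordinate completes the proof. $\square$

For a constant $A_1>1$, let $N=\#\{i:|X_i|\le A_1,\ S_i\ge1/A_1\}$ and
$$
G=\{\|X\|^2\le A_1p,\quad\|S\|^2\le A_1p,\quad N\ge p/A_1\}.
$$
The estimator $b$ will be modified only on $G$.

**Lemma 4.** *One can choose $A_1=A_1(m,A)$ so that the following hold for all large $p$. On $\Theta_p(A)$, $P_\eta(G^c)\le C\omega$. On all of $\Omega_p$,*
$$
\gamma(\eta)\ge cp\,P_\eta(G)^{1/8},\qquad
\sum_i\sigma_i^4\le Cp\,P_\eta(G)^{-8},\qquad
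\|\xi\|\le C\sqrt p\,P_\eta(G)^{-3/4}. \tag{6}
$$

*Proof.* Let $q_i=P_\eta(|X_i|\le A_1,\ S_i\ge1/A_1)$, and first take $\eta\in\Theta_p(A)$. By (A3) and the Cauchy–Schwarz inequality, at least $p/(4A^3)$ indices have $\sigma_i^2\ge1/(2A)$. At most $p/(8A^3)$ indices have $\theta_i^2+\sigma_i^2>16A^4$. For large $A_1$, therefore, at least $p/(8A^3)$ indices have $q_i\ge1/2$, and Hoeffding's inequality gives $P(N<p/A_1)\le e^{-cp}$. The other two conditions in $G$ are handled by Lemma 2, applied to $\sigma_i^2Z_i^2$ and $S_i^2$.

Now let $\eta$ be arbitrary. Since $E\binom N{24}=\binom p{24}\bar e_{24}$, the Markov and Maclaurin inequalities give
$$
P(G)\le C\bar e_{24}\le C\bar e_3^{\,8}.
$$
If all three indices in $I$ are counted by $N$, then $Q_I\le1+3A_1^4$. Lemma 3 thus gives $\gamma\ge cp\,\bar e_3$, which proves the first bound in (6).

The ratio $\|S\|^2/\sum_i\sigma_i^4$ is a convex combination of the $U_i^2$. By the Markov and Jensen inequalities,
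$$
P(G)\le\Big(A_1p\Big/\sum_i\sigma_i^4\Big)^{a}EU_1^{-2a},
$$
and the expectation is finite for $0<a<m/4$. Taking $a=1/8$ proves the second bound. Taking $a=2/3$ proves the third in the variance case. This is the only use of $m\ge3$.

In the mean case, put $n=A_1p$ and $\tau^2=n+\sigma_*^2$. Then
$$
P(\|X\|^2\le n)\le e^{1/2}Ee^{-\|X\|^2/2n}\le e^{1/2}\frac{\sqrt n}{\tau}e^{-\|\theta\|^2/2\tau^2},
$$
$$
P(\|S\|^2\le n)\le P(\sigma_*^2\chi_1^2\le n)\le\frac{\sqrt{2n}}{\tau}.
$$
Multiplying gives $P(G)\le Cp/\|\theta\|^2$, which implies the third bound. $\square$

Let $\mathcal D$ be the set of estimators $d$ such that
$$
d=b\ \text{ off }G,\qquad\|d-b\|\le(\sqrt A+\sqrt{A_1}+1)\sqrt p\ \text{ on }G .
$$
It is closed and convex in $L^2(P_{\eta_0};\mathbb R^p)$. On $G$ we have $\|b\|\le(\sqrt{A_1}+1)\sqrt p$. So for $d\in\mathcal D$, (6) gives
$$
\mathcal R(\eta,d)-\mathcal R(\eta,b)\le C(p+\sqrt p\,\|\xi\|)P_\eta(G)\le Cp\,P_\eta(G)^{1/4}\le C\,P_\eta(G)^{1/8}\gamma(\eta).
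$$
Hence there is $\varepsilon_0=\varepsilon_0(m,A)\in(0,1/2)$ such that every $d\in\mathcal D$ satisfies
$$
\mathcal R(\eta,d)\le\mathcal R(\eta,b)+\gamma(\eta)/2 \tag{7}
$$
whenever $P_\eta(G)<\varepsilon_0$. Note that (7) implies $\mathcal R(\eta,d)<\mathcal R(\eta,T)$.

It remains to secure (7) on $\Theta'=\{\eta:P_\eta(G)\ge\varepsilon_0\}$. For large $p$, this set contains $\Theta_p(A)$. By (6), there are constants $c_1,C_1>0$, depending only on $(m,A)$, such that
$$
\gamma(\eta)\ge c_1p,\qquad\sum_i\sigma_i^4\le C_1p\qquad(\eta\in\Theta'). \tag{8}
$$

Let $\pi$ and $\nu$ be nonzero, finitely supported, positive measures on $\Theta_p(A)$ and $\Theta'$, with arbitrary total masses $|\pi|$ and $|\nu|$. We use the index $1$ for $\pi$ and $0$ for $\nu$. Let $f_1,f_0$ be the corresponding unnormalized marginal densities of $Y$. Let $E_1,E_0$ denote posterior expectations given $Y=y$, and put
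$$
\mu_k=E_k\xi,\qquad w_k=\frac{f_k}{f_0+f_1},\qquad\lambda=\log\frac{f_1}{f_0},\qquad M=\frac{f_0f_1}{f_0+f_1}\le\min(f_0,f_1).
$$
Integrals without a stated measure are with respect to $dy$.

Call a quantity *negligible* if, for every $\varepsilon>0$, it is at most
$$
\varepsilon p|\nu|+C\int\omega\,d\pi\qquad\text{for all }p\ge p_0\text{ and all }\pi,\nu,
$$
where $C$, $p_0$ and the constant in $\omega$ depend only on $(m,A,\varepsilon)$.

The following bound will be used repeatedly. Let $W_i\ge0$ satisfy (5). Suppose that $\sum_iE_\eta W_i\le\beta p$, for a constant $\beta>0$, on the support of the measure with index $k$. Then
$$
\int M\sum_iE_kW_i\le2\beta p|\nu|+C\int\omega\,d\pi. \tag{9}
$$
For $k=0$ this follows from $M\le f_0$. For $k=1$, write $\sum W_i\le2\beta p+(\sum W_i-2\beta p)_+$. Use $M\le f_0$ on the first term, and $M\le f_1$ with Lemma 2 on the second.

The next lemma rests on an entropy identity of de Bruijn type (compare Stam, 1959). The differential operators are chosen to be invariant under changes of location and scale. The resulting score then has a distribution free of $\eta$.

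**Lemma 5.** *Let $\Gamma_i=s_i(\partial_{x_i}\lambda)^2+s_i^2(\partial_{s_i}\lambda)^2$. Then $\mathcal E=\sum_i\int M\Gamma_i$ is negligible.*

*Proof.* Let $D$ be $\sqrt{s_i}\,\partial_{x_i}$ or $s_i\partial_{s_i}$. Since $w_0+w_1=1$ and $Dw_1=w_0w_1D\lambda$,
$$
\sum_{k=0}^1f_kD^2\log(1/w_k)=(f_0+f_1)\sum_{k=0}^1\frac{(Dw_k)^2}{w_k}=M(D\lambda)^2 .
$$
Integrate by parts twice under each $P_\eta$, in $x_i$ or in $\log s_i$. There are no boundary terms, because the priors have finite support and so $\log w_k$ and its derivatives are bounded by polynomials in $(x,s)$. Summing over $i$ and the two operators gives
$$
\mathcal E=\int E_\eta[V\log(1/w_0)]\,d\nu+\int E_\eta[V\log(1/w_1)]\,d\pi, \tag{10}
$$
where
$$
V=\sum_i\{U_i(Z_i^2-1)+(U_i-m)^2/4-U_i/2\}.
$$
The summands of $V$ are independent, have mean zero and satisfy (5). Also $E_\eta V^2\le Cp$ for every $\eta$.

Let $L=\varepsilon\sqrt p$, with $p$ so large that $e^{-L}\le1/2$, and put $\ell=\log_+(e^{-L}/w_0)$. Then
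$$
V\log(1/w_0)\le L|V|+\varepsilon V^2+\ell^2/\varepsilon .
$$
Where $\ell>0$ we have $w_1\ge1/2$ and $\ell^2\le e^{-L}/w_0$. Therefore $\int f_0\ell^2\le2e^{-L}|\pi|$. The first term of (10) is thus at most
$$
C\varepsilon p|\nu|+2\varepsilon^{-1}e^{-\varepsilon\sqrt p}|\pi|,
$$
with $C$ independent of $\varepsilon$.

For the second term, use
$$
V\log(1/w_1)\le\varepsilon p\log(1/w_1)+\log^2(1/w_1)+(V-\varepsilon p)_+^2 .
$$
For $z\ge1$, both $\log z$ and $\log^2z$ are at most $z-1$. Moreover, $\int f_1(1/w_1-1)=|\nu|$. By Lemma 2, the second term is at most $(\varepsilon p+1)|\nu|+C\int\omega\,d\pi$. Since $\varepsilon$ is arbitrary, the lemma follows. $\square$

With unknown variances, the posterior mean is not a derivative of the log marginal density. It involves an integral over larger values of $s_i$, as in the Tweedie formulas of Ho (2025). We use truncated versions of these formulas, derived below for every $m\ge1$.

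**Lemma 6.** *The quantity $\sum_i\int M|\mu_{1i}-\mu_{0i}|$ is negligible.*

*Proof.* Fix $i$ and all coordinates of $y$ other than $(x,s)=(x_i,s_i)$. Write $f_k=s^{m/2-1}F_k(x,s)$. Each $F_k$ is a positive combination of functions $\exp[-\{(x-\theta_i)^2+s\}/2\sigma_i^2]$. So for $t\ge s$,
$$
D_k(t):=\frac{F_k(x,t)}{F_k(x,s)}=E_ke^{-(t-s)/2\sigma_i^2}\le1. \tag{11}
$$
In the mean case put $a_i=\theta_i-x$ and $\ell_k(t)=\partial_x\log F_k(x,t)$. In the variance case put $a_i=\sigma_i^2$ and $\ell_k(t)=1$. In both cases,
$$
\mu_{1i}-\mu_{0i}=E_1a_i-E_0a_i,\qquad D_k(t)\ell_k(t)=E_k\big[a_i\sigma_i^{-2}e^{-(t-s)/2\sigma_i^2}\big].
$$
For $K\ge1$, integration in $t$ gives
$$
E_k[a_i(1-e^{-KU_i/2})]=\frac12\int_s^{(K+1)s}D_k\ell_k\,dt,\qquad
\frac12\int_s^\infty D_k|\ell_k|\,dt\le E_k|a_i|. \tag{12}
$$
Define
$$
\bar a_i=\sum_kE_k|a_i|,\qquad
\Lambda_i=\int_s^{(K+1)s}\big\{|\partial_t\lambda(x,t)|+t^{-1/2}|\partial_x\lambda(x,t)|\big\}\,dt .
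$$
For $t$ in this range, $|\log(D_1/D_0)|\le\Lambda_i$, and hence $|D_1-D_0|\le\Lambda_i\max(D_0,D_1)$. If $D_1\ge D_0$, write
$$
D_1\ell_1-D_0\ell_0=(D_1-D_0)\ell_1+D_0(\ell_1-\ell_0),
$$
and otherwise interchange the indices. In either case,
$$
|D_1\ell_1-D_0\ell_0|\le\Lambda_i\sum_kD_k|\ell_k|+|\partial_x\lambda(x,t)| .
$$
By (12),
$$
|\mu_{1i}-\mu_{0i}|\le\sum_kE_k[|a_i|e^{-KU_i/2}]+\big\{\bar a_i+\sqrt{(K+1)s}\big\}\Lambda_i. \tag{13}
$$

For $J\ge1$, let $B_i$ be the set of $y$ at which each of $\bar a_i$, $\sum_kE_kU_i$ and $s$ is at most $J$. Off $B_i$,
$$
|\mu_{1i}-\mu_{0i}|\le\bar a_i\le J^{-1/2}\bar a_i\Big\{\bar a_i+\Big(\sum_kE_kU_i\Big)^{1/2}+s^{1/2}\Big\}
\le4J^{-1/2}\sum_kE_k(a_i^2+U_i+S_i).
$$
Combining this with (13), we have everywhere
$$
|\mu_{1i}-\mu_{0i}|\le\sum_kE_kW_i+\varepsilon+C_{K,J,\varepsilon}1_{B_i}\Lambda_i^2, \tag{14}
$$
where
$$
W_i=|a_i|e^{-KU_i/2}+4J^{-1/2}(a_i^2+U_i+S_i).
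$$
These $W_i$ satisfy (5). Under $P_\eta$, the variables $a_i$ and $U_i$ are independent. So by (8) we can choose $K$ and $J$, depending only on $(m,A,\varepsilon)$, such that $\sum_iE_\eta W_i\le\varepsilon p$ on $\Theta'$. By (9), the first two terms of (14) contribute at most $5\varepsilon p|\nu|+C\int\omega\,d\pi$.

For the last term, put $\widetilde M=F_0F_1/(F_0+F_1)$, so that $M=s^{m/2-1}\widetilde M$. On $B_i$, Jensen's inequality in (11) gives $D_k(t)\ge e^{-KJ/2}$ for $s\le t\le(K+1)s$. Since $\widetilde M$ is increasing and homogeneous of degree one in $(F_0,F_1)$, it follows that $\widetilde M(x,s)\le e^{KJ/2}\widetilde M(x,t)$ for these $t$. By the Cauchy–Schwarz inequality,
$$
\Lambda_i^2\le2\log(K+1)\int_s^{(K+1)s}\Gamma_i(x,t)\,\frac{dt}t .
$$
Therefore
$$
\int_0^\infty M1_{B_i}\Lambda_i^2\,ds
\le C\int_0^\infty s^{m/2-1}\int_s^\infty(\widetilde M\Gamma_i)(x,t)\,\frac{dt}t\,ds
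=\frac{2C}m\int_0^\infty(M\Gamma_i)(x,t)\,dt .
$$
Integrate over the remaining coordinates and sum over $i$. The last term of (14) contributes at most $C_{K,J,\varepsilon}\mathcal E$. Applying Lemma 5 with $\varepsilon/C_{K,J,\varepsilon}$ in place of $\varepsilon$ finishes the proof. $\square$

**Proof of Theorems 1 and 2.** Let $\delta$ be the given estimator of $\xi$. For $p$ below any fixed threshold $p_0(m,A)$, the estimator $b$ has the required properties once $C$ is large enough. We may therefore assume that $p$ is large.

Given $\pi$ and $\nu$ as above, put $\Delta=\mu_1-b$ and
$$
d=b+1_Gw_1\Delta .
$$
Since $\|\mu_1\|\le\sqrt{Ap}$, we have $d\in\mathcal D$. Consider
$$
\begin{aligned}
\mathcal L&=\int[\mathcal R(\eta,d)-\mathcal R(\eta,\mu_1)]\,d\pi+\int[\mathcal R(\eta,d)-\mathcal R(\eta,b)]\,d\nu\\
&=\int f_1\|d-\mu_1\|^2+\int f_0\big(\|d-\mu_0\|^2-\|b-\mu_0\|^2\big).
\end{aligned}
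$$
Using $f_1w_0=f_0w_1=M$, we obtain
$$
\mathcal L=\int_{G^c}f_1\|\Delta\|^2+\int_GM\big\{2\langle\Delta,\mu_1-\mu_0\rangle-\|\Delta\|^2\big\}. \tag{15}
$$
We claim that $\mathcal L$ is negligible.

By the Jensen and Cauchy–Schwarz inequalities and Lemma 4, the first term of (15) is at most
$$
\int E_\eta[1_{G^c}\|b-\xi\|^2]\,d\pi\le C\int\omega\,d\pi .
$$
For the second term, let $0<\varepsilon<1$ and $H=1/\varepsilon$. Then
$$
2\langle\Delta,\mu_1-\mu_0\rangle\le2(H+1)\sum_i|\mu_{1i}-\mu_{0i}|+\varepsilon\|\mu_1-\mu_0\|^2+\frac1\varepsilon\sum_i(|\Delta_i|-H-1)_+^2. \tag{16}
$$
With $e_i=\xi_i-T_i$, Jensen's inequality gives
$$
\|\mu_1-\mu_0\|^2\le2\sum_k\sum_iE_ke_i^2,\qquad(|\Delta_i|-H-1)_+^2\le E_1(|e_i|-H)_+^2 .
$$
By (8), $\sum_iE_\eta e_i^2\le Cp$ on $\Theta'$. By (A1), on $\Theta_p(A)$,
$$
\sum_iE_\eta(|e_i|-H)_+^2\le H^{-2}\sum_iE_\eta e_i^4\le C\varepsilon^2p .
$$
So by (9), the last two terms of (16), integrated against $M$, contribute at most $C'\varepsilon p|\nu|+C\int\omega\,d\pi$, where $C'$ does not depend on $\varepsilon$. For this fixed $H$, the first term contributes a negligible amount by Lemma 6. This proves the claim.

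Apply the claim with $\varepsilon=c_1/2$, and fix the resulting constants. Since $\mu_1$ is the Bayes rule for $\pi$, (8) yields
$$
\int\mathcal R(\eta,d)\,d(\pi+\nu)\le\int[\mathcal R(\eta,\delta)+C\omega]\,d\pi+\int[\mathcal R(\eta,b)+\gamma/2]\,d\nu .
$$
If $\pi=0$, the same inequality holds with $d=b$.

This is the hypothesis of Lemma 1 for the following two families of constraints:

- inequality (7) at every $\eta\in\Theta'$, including $\eta_0$;
- $\mathcal R(\eta,d)\le\mathcal R(\eta,\delta)+C\omega(\eta)$ at every $\eta\in\Theta_p(A)$ with $\mathcal R(\eta,\delta)<\infty$.

Hence a single $d^*\in\mathcal D$ satisfies all of them. Outside $\Theta'$, inequality (7) holds for every member of $\mathcal D$. Thus $\mathcal R(\eta,d^*)<\mathcal R(\eta,T)$ on all of $\Omega_p$. Dividing by $p$ proves both theorems. $\square$

**Proof of Corollary 1.** On $\Theta_p(A)$ the remainder is at most $C(A)\exp\{-c(A)(p/A)^{1/4}\}$. Choose $A_p\to\infty$ so slowly that this tends to zero with $A=A_p$, and apply Theorem 1 or 2 with $A_p$.

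Along any sequence covered by the corollary, (A1) and (A2) eventually hold. Whenever (A3) also holds, the theorem bounds the excess risk. Otherwise $p^{-1}\sum\sigma_i^2<1/A_p$. Dominance then gives $R_1(\eta,\hat\theta^*)<1/A_p$ and, by Hölder's inequality,
$$
R_2(\eta,\hat v^*)\le p^{-1}\sum_i\sigma_i^4\le A_p^{-2/3}\Big(p^{-1}\sum_i\sigma_i^8\Big)^{1/3}.
$$
Both bounds tend to zero. $\square$

**Proof of Theorem 3.** For $p<10$ the James–Stein estimator suffices if $C$ is large, so let $p\ge10$. Put $Z=X-\theta$ and
$$
W=2(\|Z\|^2-p)-\frac{p(2\langle Z,X\rangle-p)}{\|X\|^2},\qquad
\beta(\theta)=\frac{E_\theta[\|X\|^2W_+^2]}{(p-2)^2}.
$$
For a finitely supported measure $\pi$ with marginal density $f$, the identity of Brown (1971) gives the total Bayes risk as
$$
\mathcal B(\pi)=p|\pi|-4\int\|\nabla\sqrt f\|^2 .
$$
Let $\nu$ be another such measure, with marginal density $h$. Put $u=\sqrt f$ and $w=\sqrt{f+h}-u\ge0$. Hardy's inequality states that $\int\|\nabla w\|^2\ge\frac{(p-2)^2}4\int w^2/\|x\|^2$. Integrating by parts, applying this inequality and maximizing pointwise in $w$, we get
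$$
\begin{aligned}
\mathcal B(\pi+\nu)-\mathcal B(\pi)-p|\nu|
&=8\int w\nabla^2u-4\int\|\nabla w\|^2\\
&\le\frac{16}{(p-2)^2}\int\|x\|^2(\nabla^2u)_+^2,
\end{aligned}
$$
where $\nabla^2$ is the Laplacian.

Under the prior $\pi$,
$$
4\nabla^2u/u=2E(\|Z\|^2-p\mid X)-\|E(Z\mid X)\|^2 .
$$
The inequality $\|v\|^2\ge2\langle v,g\rangle-\|g\|^2$, with $g=pX/\|X\|^2$, shows that this is at most $E(W\mid X)$. By Jensen's inequality,
$$
\mathcal B(\pi+\nu)\le\int[\mathcal R(\theta,\hat\theta)+\beta(\theta)]\,d\pi+p|\nu| .
$$
This also holds for $\pi=0$. Lemma 1, whose proof applies unchanged to this model, gives an estimator $d$ with
$$
\mathcal R(\theta,d)\le\min\{p,\ \mathcal R(\theta,\hat\theta)+\beta(\theta)\}\qquad\text{for all }\theta .
$$

It remains to bound $\beta$. Suppose that $|\|Z\|^2-p|\le p/(16\kappa)$ and $|\langle Z,\theta\rangle|\le p/8$. Then $2\langle Z,X\rangle-p\ge5p/8$ and $\|X\|^2\le2\kappa p$, so $W<0$. Hence $P(W>0)\le4e^{-cp/\kappa^2}$.

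The Poisson mixture representation of the noncentral chi-squared law gives $E\|X\|^{-8}\le C(\kappa p)^{-4}$ for $p\ge10$. By Hölder's inequality, the $L^4$ norm of $\|X\|W$ is at most $C(p\kappa^{1/2}+p^{3/2}\kappa^{-1/2})$. Therefore
$$
\beta(\theta)\le C\kappa(1+p/\kappa^2)P(W>0)^{1/2}\le C\kappa e^{-c'p/\kappa^2}.
$$
Finally, take the convex combination of $d$ and the James–Stein estimator with weight $e^{-p}/p$ on the latter. This makes the dominance strict and preserves the bound, with adjusted constants. $\square$

**Proof of Theorem 4.** Parts (a) and (b) are two-point arguments in the spirit of Brown and Low (1996).

(a) Let $\eta_1$ have all $\theta_i=4$ and unit variances, and let $B=\{\|\hat\theta^*\|\ge2\sqrt p\}$. Markov's inequality gives $P_{\eta_1}(B)\ge3/4$. The likelihood ratio has second moment $e^{16p}$ under $\eta_0$, so $P_{\eta_0}(B)\ge(9/16)e^{-16p}$. Since $R_1(\eta_0,\hat\theta^*)\ge4P_{\eta_0}(B)$, the result follows.

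(b) Let $\eta_1$ differ from $\eta_0$ only in that $\sigma_1^2=t=4\sqrt p$. The hypothesis gives
$$
E_{\eta_1}(\hat v_1^*-t)^2\le\tfrac23(t^2+p)=\tfrac{17}{24}t^2,
$$
so $P_{\eta_1}(\hat v_1^*>t/10)\ge1/8$. With $P_{\eta_1}$-probability at least $15/16$ we have $X_1^2+S_1\le16(m+1)t$. On this event, $dP_{\eta_0}/dP_{\eta_1}\ge e^{-8(m+1)t}$. Thus
$$
P_{\eta_0}(\hat v_1^*>t/10)\ge e^{-8(m+1)t}/16 .
$$
Since $t/10\ge2$, the result follows.

(c) Suppose that $\mathcal R(\theta,\hat\theta^*)\le(1-a)p$ on the lattice, for some $a\in(0,1)$. Let $\theta$ be a lattice point and $\|h\|\le t<1$. Hölder's inequality gives
$$
\begin{aligned}
E_{\theta+h}\|\hat\theta^*-\theta\|^2
&\le\{(1-a)p\}^{1-t}\big\{e^{1/2}E_{\theta+h/t}\|\hat\theta^*-\theta\|^2\big\}^t\\
&\le\{(1-a)p\}^{1-t}\{e^{1/2}(\sqrt p+1)^2\}^t .
\end{aligned}
$$
For a small fixed $t$, the total risk is therefore at most $(1-a/2)p$ throughout the $t$-neighborhood of the lattice. Elsewhere it is at most $p$.

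Under the prior $N(0,\tau^2I_p)$, the probability of this neighborhood has a positive limit as $\tau\to\infty$. So the average risk stays bounded away from $p$. This is impossible, because the Bayes risk $p\tau^2/(1+\tau^2)$ tends to $p$. $\square$
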